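# THE VARIANCE OF SPATIALLY AGGREGATED ESTIMATES AND THE OPTIMAL AGGREGATION KERNEL

Claude

*Autonomous unpublished manuscript*

Spatial stagewise aggregation was designed to be less variable than pointwise model selection. This paper determines how much less. We consider averages of Gaussian observations over nested windows of geometrically growing sizes $N_1<\dots<N_K$, and study the largest variance over functions that are constant on the $k$th window. Let $\Lambda=\log(N_K/N_k)$ be large. Every selection rule with finite maximal risk and parametric accuracy for constant functions has variance of order at least $\Lambda/N_k$. Stagewise aggregation with a continuous, piecewise smooth, compactly supported kernel and linear critical values satisfying the propagation condition has variance of exact order $\Lambda^{\nu}/N_k$. The exponent $\nu\in(0,1)$ is explicit and is about $0.915$ for the recommended parameters. The kernel $\min(1,t^{-1/2})$ removes the logarithm: with suitable critical values it gives the variance $(1+o(1))/N_k$ together with the optimal leading constant in the risk. Up to scale, no other monotone kernel attains this constant on all geometric families. A variance bound without the logarithm is also proved for exponential families, including the binary response model.

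**1. Introduction.** This paper studies the variance of pointwise adaptive estimates. Its main object is the spatial stagewise aggregation (SSA) procedure of Belomestny and Spokoiny [1]. Given "weak" estimates $\widetilde\theta_1,\dots,\widetilde\theta_K$ computed from growing neighborhoods of a point, SSA forms

$$\widehat\theta_k=\gamma_k\widetilde\theta_k+(1-\gamma_k)\widehat\theta_{k-1}.$$

The weight $\gamma_k$ is obtained by applying a compactly supported kernel $K_{\rm ag}$ to a statistic comparing $\widetilde\theta_k$ with $\widehat\theta_{k-1}$.

The reason given in [1] for mixing is that selection rules, such as those of Lepski [13] and Lepski, Mammen and Spokoiny [14], are highly variable; see also Breiman [4]. The available theory does not detect this difference. The oracle inequalities for aggregation in [1] and in Puchkin and Spokoiny [18], like those for selection in Spokoiny and Vial [19], bound the total risk. This risk must contain a logarithmic factor, as shown by Lepski [13] and Brown and Low [5]. Selection can even attain sharp constants; see Lepski and Spokoiny [15] and Tsybakov [20]. Elagin [10] treats both types of procedure in a common framework.

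We ask whether the logarithm has to appear in the *variance*, how much of it SSA removes, and which kernel is best. Suppose the observations are Gaussian and the window sizes satisfy $N_{k-1}/N_k=u$. Consider functions that are constant on the $k$th window and arbitrary outside it. Under the conditions of Theorems 2.3, 4.1 and 4.2, the largest variance behaves as follows when $\Lambda=\log(N_K/N_k)$ grows.

| Procedure | Largest variance, divided by that of $\widetilde\theta_k$ |
|---|---|
| Any adaptive selection rule | at least $c\Lambda$ |
| SSA with a continuous, compactly supported kernel | of exact order $\Lambda^\nu$ |
| SSA with the kernel $\min(1,t^{-1/2})$ | $1+o(1)$ |

Here

$$\nu=\frac{\log L}{\log(L/\sqrt u)}\in(0,1),\qquad L=\sup_{t>0}\{1-K_{\rm ag}(t)-2tK_{\rm ag}'(t)\}.\tag{1.1}$$

Thus SSA does improve on every selection rule, but only by a fractional power of the logarithm. The cause is the compact support of the kernel. On some range, a larger discrepancy produces a smaller correction, and there each step multiplies the noise by up to $L>1$. The corrections themselves shrink by the factor $\sqrt u$ per step, and (1.1) records the balance of these two effects.

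The kernel in the last line moves the current estimate toward the next weak estimate by at most a prescribed amount. We call this *clipped aggregation*. In the Gaussian model it attains the smallest possible leading constants in the risk and in the variance simultaneously, with no growth condition on the windows. Theorem 4.5 shows that optimality of the risk constant on all geometric families characterizes the kernel.

Several ingredients are classical. The clipping function is that of Huber [12]. For $K=2$, the rule is a limited translation or soft thresholding estimate, as in Efron and Morris [9] and Bickel [2]. The variances of single hard and soft decisions were compared by Bruce and Gao [6] and Bühlmann and Yu [7]. Our pathwise bound is a form of the recursion of Lindley [16], and is related to the intersection of confidence intervals of Goldenshluger and Nemirovski [11]. Lower bounds on the variance under a bias constraint are due to Low [17] and Derumigny and Schmidt-Hieber [8]. To our knowledge, the exponent (1.1), the variance bound for all selection rules, the joint attainment of both sharp constants and the characterization of the kernel are new.

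Section 2 introduces the model and proves the general lower bounds. Section 3 describes the procedures, and Section 4 contains the main results. Section 5 extends the upper bounds to exponential families. All lower bounds are for the Gaussian model.

**2. Local constant estimation in nested windows.** Until Section 5, we observe $Y_i=f_i+\varepsilon_i$, where $f_i=f(X_i)$ for distinct design points $X_i$ and the $\varepsilon_i$ are independent standard normal. Nested sets of indices $U_1\subset\dots\subset U_K$, of sizes $N_1<\dots<N_K$, are given. The weak estimate $\widetilde\theta_k$ is the average of the $Y_i$ over $U_k$. Put

$$\sigma_k=N_k^{-1/2},\qquad \mu_k=\mathbf E\widetilde\theta_k,\qquad \zeta_k=\widetilde\theta_k-\mu_k,\qquad \eta_k=\zeta_k-\zeta_{k-1}.$$

Every sequence $(\mu_k)$ is produced by some $f$ that is constant on the rings $U_k\setminus U_{k-1}$. Since $\operatorname{Cov}(\zeta_j,\zeta_k)=\min(\sigma_j^2,\sigma_k^2)$, the $\zeta_k$ are distributed as a Brownian motion at the times $\sigma_k^2$. In particular, the $\eta_k$ are independent, with variances $\sigma_{k-1}^2-\sigma_k^2$.

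Some results use the following condition.

(A) There is $u<1$ such that $N_{k-1}/N_k\le u$ for all $k\geq2$.

The family is called *geometric* if equality holds for all $k$. Such families exist for every rational $u$ and every $K$.

2.1. *Risk and variance under "small modeling bias."* Fix $q\ge2$ and write $\|\xi\|_q=(\mathbf E_f|\xi|^q)^{1/q}$. In our model, the "small modeling bias" condition of [1] reads

$$\sum_{i\in U_k}(f_i-\theta)^2\le\Delta.\tag{2.1}$$

For an estimate $\widehat\theta$, define

$$R_k(\Delta)=\sup\sqrt{N_k}\,\|\widehat\theta-\theta\|_q,\qquad V_k(\Delta)=\sup N_k\operatorname{Var}_f\widehat\theta,$$

where the suprema are over all $f$ and $\theta\in\mathbb R$ satisfying (2.1). We write $R_k,V_k$ when $\Delta=0$. Lower bounds for these apply to every $\Delta$. The "oracle" estimate $\widetilde\theta_k$ has $V_k=1$. The payment for adaptation will be expressed through

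$$\lambda_k=\sqrt{q\log(N_K/N_k)}.$$

Positive constants $c,C$ may change from line to line and never depend on $k$ or $K$. To *work in units of* $\sigma_k$ means to divide all estimates, means and thresholds by $\sigma_k$.

2.2. *Bounds for arbitrary estimates.* An adaptive estimate should have parametric accuracy when $f$ is constant. We only require that, for some $B>0$,

$$\sqrt{N_K}\,\|\widehat\theta\|_q\le B\qquad\text{when }f\equiv0.\tag{2.2}$$

The next two statements use standard arguments; compare [5, 13, 17]. Write $|f|^2=\sum_if_i^2$.

LEMMA 2.1. *Under* (2.2), *if $|f|\le\lambda_k$, then*

$$\mathbf P_f(\widehat\theta>B\sigma_k)\le\exp\{-(\lambda_k-|f|)^2/2\}.$$

PROOF. By Markov's inequality, the event $E=\{\widehat\theta>B\sigma_k\}$ satisfies $\mathbf P_0(E)\le(\sigma_K/\sigma_k)^q=e^{-\lambda_k^2/2}$. Hölder's inequality gives $\mathbf P_f(E)\le e^{(p-1)|f|^2/2}\,\mathbf P_0(E)^{1-1/p}$ for $p\ge1$. Take $p=\lambda_k/|f|$. □

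THEOREM 2.2. (i) *Under* (2.2), *if $\lambda_k\ge1$, then $R_k\ge\lambda_k-\sqrt{2\log\lambda_k}-B-1$.*

(ii) *If $R_k<\infty$, then $V_k\ge1$.*

PROOF. Let $f=a\sigma_k$ on $U_k$ and $f=0$ elsewhere, so that $|f|=|a|$. Put $T=\widehat\theta/\sigma_k$. For $a=\lambda_k-\sqrt{2\log\lambda_k}$, Lemma 2.1 gives $\mathbf P_f(T\le B)\ge1-1/\lambda_k$. Hence $R_k\ge(a-B)_+(1-1/\lambda_k)$, which implies (i).

The function $t(a)=\mathbf E_fT$ satisfies $|t(a)-a|\le R_k$ on the whole line, so $\sup t'\ge1$. The Fisher information for $a$ is one, and the Cramér–Rao inequality gives $\operatorname{Var}_fT\ge t'(a)^2$. □

2.3. *The variance of selection rules.* A *selection rule* is an estimate of the form $\widetilde\theta_{\widehat k}$, where $\widehat k$ is any function of the data.

THEOREM 2.3. *Assume* (A). *Every selection rule satisfying* (2.2) *and $R_k<\infty$ has $V_k\ge c\lambda_k^2$, where $c$ depends only on $u$ and $B$.*

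PROOF. By Theorem 2.2(ii), we may assume that $\lambda_k$ is large; in particular, $k<K$. Let $\chi$ equal one on $U_k$, vanish outside $U_{k+1}$, and satisfy

$$\sum_i\chi_i=0,\qquad |\chi|^2\le\kappa^2N_k.$$

Taking $\chi$ constant on the ring achieves this with $\kappa^2=1/(1-u)$. Consider $f=a\sigma_k\chi$, and put $T=\widehat\theta/\sigma_k$ and $t(a)=\mathbf E_fT$. The function $t$ is continuous and $|t(a)-a|\le R_k$.

At $a_0=\lambda_k/(2\kappa)$, Lemma 2.1 gives $\mathbf P_f(T\le B)\ge1/2$. If $t(a_0)\ge a_0/2$, then $\operatorname{Var}_fT\ge(a_0/2-B)^2/2$ and we are done.

Otherwise, there is $a\in[a_0,2R_k]$ with $t(a)=a/2$. For this $a$, each $\widetilde\theta_l/\sigma_k$ has mean $a$ or $0$. Put $z_l=a\sigma_k/\sigma_l$. Bounding the normal density gives, for $\epsilon\le1/4$,

$$\mathbf P_f(|T-a/2|\le\epsilon a)\le\sum_l\mathbf P_f(|\widetilde\theta_l/\sigma_k-a/2|\le\epsilon a)\le\epsilon\sum_lz_le^{-z_l^2/32}.$$

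Since $z_{l+1}/z_l\ge u^{-1/2}$, the last sum is bounded in terms of $u$. For a small $\epsilon=\epsilon(u)$, the probability is at most $1/2$. Therefore $\operatorname{Var}_fT\ge\epsilon^2a_0^2/2$. □

**3. Description of the methods.** We first write SSA as a recursion for its residuals and then introduce the clipped version.

3.1. *Stagewise aggregation.* A *kernel* is any nonincreasing function $K_{\rm ag}:[0,\infty)\to[0,1]$. Given critical values $\mathfrak z_k>0$, the procedure starts from $\widehat\theta_1=\widetilde\theta_1$, uses the weights

$$\gamma_k=K_{\rm ag}\Big(\frac{N_kd_k^2}{2\mathfrak z_k}\Big),\qquad d_k=\widetilde\theta_k-\widehat\theta_{k-1},$$

and returns $\widehat\theta=\widehat\theta_K$. Define

$$s_k=\sigma_k\sqrt{2\mathfrak z_k},\qquad\psi(x)=xK_{\rm ag}(x^2),\qquad\phi(x)=x-\psi(x),\qquad m=\sup\psi.$$

The function $\phi$ is odd and nondecreasing. Step $k$ moves the estimate by $s_k\psi(d_k/s_k)$. This gives the "stability" bound

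$$|\widehat\theta-\widehat\theta_k|\le m\sum_{l>k}s_l.\tag{3.1}$$

The residuals $e_k=\widetilde\theta_k-\widehat\theta_k$ satisfy $e_1=0$ and

$$e_k=s_k\phi(d_k/s_k),\qquad d_k=e_{k-1}+\mu_k-\mu_{k-1}+\eta_k.\tag{3.2}$$

The critical values are calibrated in [1] by the "propagation" condition. With $q=2r$ in the notation of that paper, and with the level reparametrized, it reads as follows.

(P) If $f$ is constant, then $\sqrt{N_k}\,\|e_k\|_q\le\alpha$ for all $k$.

Let $\mathfrak n_q$ be the $L_q$ norm of a standard normal variable. Condition (P) implies (2.2) with $B=\alpha+\mathfrak n_q$. Since $e_k$ depends only on the observations in $U_k$, it also implies

$$R_k\le\sqrt{N_k}\,m\sum_{l>k}s_l+\alpha+\mathfrak n_q.\tag{3.3}$$

3.2. *Clipped aggregation.* Given radii $\rho_1>\dots>\rho_K\geq0$, set $s_k=\rho_{k-1}-\rho_k$ and

$$\widehat\theta_k=\operatorname{median}\{\widehat\theta_{k-1}-s_k,\ \widetilde\theta_k,\ \widehat\theta_{k-1}+s_k\}.\tag{3.4}$$

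This is SSA with $K_{\rm ag}(t)=\min(1,t^{-1/2})$ and $\mathfrak z_k=N_ks_k^2/2$. Write the final estimate as $\widehat\theta=\Phi_k(\widehat\theta_k,\widetilde\theta_{k+1},\dots,\widetilde\theta_K)$.

LEMMA 3.1. *The map $\Phi_k$ is nondecreasing in each argument and is $1$-Lipschitz for the maximum norm. Moreover, $|\widehat\theta-\widehat\theta_k|\le\rho_k$ and*

$$|e_k|\le\max_{j\le k}\{|\widetilde\theta_j-\widetilde\theta_k|-(\rho_j-\rho_k)\}.\tag{3.5}$$

PROOF. The right side of (3.4) is nondecreasing in $\widehat\theta_{k-1}$ and $\widetilde\theta_k$, and it commutes with a common shift of both. These properties pass to $\Phi_k$ and imply the Lipschitz bound. The bound by $\rho_k$ follows from (3.1).

Next, $\widehat\theta_k\le\max(\widetilde\theta_k,\widehat\theta_{k-1}-s_k)$, that is,

$$\widehat\theta_k-\rho_k\le\max(\widetilde\theta_k-\rho_k,\ \widehat\theta_{k-1}-\rho_{k-1}).$$

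By induction, $\widehat\theta_k-\rho_k\le\max_{j\le k}(\widetilde\theta_j-\rho_j)$. Together with the symmetric inequality, this is (3.5). □

The next lemma turns any bound on the residual into a bound on the variance.

LEMMA 3.2. *For the rule* (3.4), *every $f$ and every $k$,*

$$(\operatorname{Var}_f\widehat\theta)^{1/2}\le\sigma_k+\|e_k\|_2.$$

PROOF. Put $\theta^\circ=\Phi_k(\widetilde\theta_k,\dots,\widetilde\theta_K)$. By Lemma 3.1, $|\widehat\theta-\theta^\circ|\le|e_k|$. As a function of the observations, $\theta^\circ$ is continuous and piecewise affine. On each piece it equals a constant plus some $\widetilde\theta_l$ with $l\ge k$. Its gradient therefore has Euclidean norm at most $\sigma_k$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbf E|\nabla F|^2$ (see [3]) gives $\operatorname{Var}_f\theta^\circ\le\sigma_k^2$. □

3.3. *Choice of the radii.* We use

$$\rho_k=\sigma_k\ell_k,\qquad\ell_k=A+\lambda_k.\tag{3.6}$$

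The single parameter $A$ controls the level in (P). Each $\rho_k$ is the half-width of a confidence interval, and it is the budget for *all* the steps after $k$. On a fine grid, an individual step may be much smaller than the noise. By (3.5), the estimate can make up such a lag at later steps.

**4. Theoretical properties of stagewise aggregation.** We first compute the variance for compactly supported kernels. We then prove the oracle results for the clipped rule and show that they single out its kernel.

4.1. *Kernels with compact support.* Piecewise $C^2$ means that there are finitely many pieces and that the function is $C^2$ up to their endpoints.

THEOREM 4.1. *Let the family be geometric with ratio $u$. Let $K_{\rm ag}$ be a nonzero, continuous, piecewise $C^2$ kernel with compact support. Suppose that the critical values $\mathfrak z_k=\mathfrak z+\iota(K-k)$, with $\mathfrak z,\iota>0$, satisfy* (P). *Then, with $\nu$ from* (1.1), *for all $k$,*

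$$c\{1+\log(N_K/N_k)\}^\nu\le V_k\le C\{1+\log(N_K/N_k)\}^\nu.$$

*The constants depend only on the kernel and on $u,\mathfrak z,\iota,\alpha$. If $q>2$, the same bounds hold for $V_k(\Delta)$, with $C$ also depending on $q$ and $\Delta$.*

Linear critical values are the ones proposed in [1], Section 3.3.2.

EXAMPLE 4.1. The default kernel of [1] is $(1-(t-1/6)_+)_+$, for which $L=10/3$. The recommended bandwidths correspond to $u=0.8$. Hence $\nu\approx0.915$. For any fixed kernel in Theorem 4.1, $\nu\to1$ as $u\to1$.

PROOF OF THEOREM 4.1. The number $L$ is the Lipschitz constant of $\phi$. It exceeds one because $\psi$ takes positive values and then returns to zero. Work in units of $\sigma_k$. Then $s_k^2=2\mathfrak z_k\asymp1+\log(N_K/N_k)$ and $s_{k+j}\le s_ku^{j/2}$.

For a given $f$, define a noiseless path by $\bar e_k=0$ and

$$\bar d_l=\bar e_{l-1}+\mu_l-\mu_{l-1},\qquad\bar e_l=s_l\phi(\bar d_l/s_l),\qquad l>k.$$

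Put $D_j=e_{k+j}-\bar e_{k+j}$ and $y_j=d_{k+j}-\bar d_{k+j}=D_{j-1}+\eta_{k+j}$. Then

$$\widehat\theta_{k+j}=\mu_{k+j}-\bar e_{k+j}+\zeta_{k+j}-D_j.\tag{4.1}$$

Since $|D_j|\le L|y_j|$, induction gives

$$\max(|y_j|,|D_j|)\le L^j\Big(|e_k|+\sum_{i=1}^j|\eta_{k+i}|\Big)\le L^jS,\qquad S=|e_k|+\sum_{l>k}|\eta_l|.\tag{4.2}$$

*Upper bound.* If $\Delta=0$, then (P) gives $\|e_k\|_2\le\alpha$. If $q>2$, Hölder's inequality with the likelihood ratio of the observations in $U_k$ gives $\|e_k\|_2^2\le\alpha^2e^{\Delta/(q-2)}$. In either case $\|S\|_2\le C$.

By (4.1), (4.2) and (3.1) applied at step $k+j$,

$$(\operatorname{Var}_f\widehat\theta)^{1/2}\le C(L^j+s_ku^{j/2}).$$

For $j=K-k$ the second term can be omitted, so this holds for all $j\ge0$. Take the least $j\ge0$ with $(L/\sqrt u)^j\ge s_k$. Then $s_ku^{j/2}\le L^j\le L\max(1,s_k)^\nu$, as required.

*Lower bound.* By (3.3) and Theorem 2.2(ii), $V_k\ge1$. We may therefore assume that $K-k$ is large.

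The value $L$ is a one-sided derivative of $\phi$ at some point. Since $\phi$ is odd, we may take it to be a right derivative, at $x_0$ say. For a suitable $C_0$,

$$\phi(x_0+y)-\phi(x_0)\ge Ly(1-C_0y),\qquad y\ge0.\tag{4.3}$$

For small $y$ this is Taylor's formula. For the remaining $y$, a large $C_0$ makes the right side negative.

Take $f=0$ on $U_k$. By Markov's inequality, there is a constant $b$ such that

$$G=\Big\{|e_k|+\sum_{l\ge k+2}|\eta_l|\le b\Big\}$$

has probability at least $1/2$. The variable $\eta_{k+1}\sim\mathcal N(0,1-u)$ is independent of $G$. Hence the events

$$E_0=G\cap\{|\eta_{k+1}|\le b\},\qquad E_1=G\cap\{8b\le\eta_{k+1}\le9b\}$$

have probabilities bounded below by a constant $p>0$. On both, $S\le10b$.

For a small constant $\delta$, let $J$ be the largest integer with $(L/\sqrt u)^J\le\delta s_k$. For large $K-k$, we have $1\le J\le(K-k)/2$ and $L^J\asymp s_k^\nu$. In particular, $s_{k+j}\ge s_ku^{j/2}/2$ for $j\le J$. Let $x_1>0$ be such that $\psi=0$ on $[x_1,\infty)$. Choose the means $\mu_l$ successively so that

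$$\bar d_l=x_0s_l\quad(k<l\le k+J),\qquad\bar d_l=x_1s_k+10bL^J\quad(l>k+J).\tag{4.4}$$

The first part of (4.4) amplifies the noise. On $E_1$, (4.2) gives

$$C_0|y_j|/s_{k+j}\le\epsilon_j:=20bC_0(L/\sqrt u)^j/s_k,\qquad j\le J.$$

Fix $\delta$ so small that $\sum_{j\le J}\epsilon_j\le1/2$. Then $P_j=\prod_{i\le j}(1-\epsilon_i)\ge1/2$. Put $r_j=|e_k|+\sum_{i=2}^j|\eta_{k+i}|$, which is at most $b$ on $G$. We claim that on $E_1$, for $1\le j\le J$,

$$y_j\ge L^{j-1}(8bP_{j-1}-r_j)>0,\qquad D_j\ge L^j(8bP_j-r_j).$$

The first inequality holds for $j=1$. It implies the second, because (4.3) gives $D_j\ge L(1-\epsilon_j)y_j$. The second implies the first for $j+1$. Thus $D_J\ge3bL^J$ on $E_1$. On $E_0$, (4.2) gives $|D_J|\le2bL^J$.

The second part of (4.4) stops the procedure. Let $l>k+J$, and suppose that $\gamma_i=0$ for $k+J<i<l$. On $E_0\cup E_1$,

$$|d_l-\bar d_l|=\Big|D_J+\sum_{i=k+J+1}^l\eta_i\Big|\le L^JS\le10bL^J.$$

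Hence $d_l\ge x_1s_l$ and $\gamma_l=0$. By induction, $\widehat\theta=\widehat\theta_{k+J}$ on both events.

By (4.1), the values of $\widehat\theta-\zeta_{k+J}$ on $E_0$ and on $E_1$ are at least $bL^J$ apart. Consequently,

$$(\operatorname{Var}_f\widehat\theta)^{1/2}\ge\tfrac12\sqrt p\,bL^J-1\ge cs_k^\nu.\qquad\square$$

REMARK 4.1. The unfavorable function is small. In the original units, (3.1) and (4.4) give $|\mu_l|\le Cs_k$ for all $l$. Hence $\max_i|f_i|\le C\sigma_k(1+\lambda_k)$.

4.2. *"Propagation" and "oracle" results for the clipped rule.* The next theorem does not use (A). For example, it applies to the family of all nearest neighbor averages.

THEOREM 4.2. *Let the nested windows be arbitrary, and let $A\ge\max(2,4\sqrt\Delta)$. The rule* (3.4), (3.6) *satisfies, for every $k$ and every $(f,\theta)$ obeying* (2.1),

$$\sqrt{N_k}\,\|e_k\|_q\le\delta_k:=\frac{C_q(1+\Delta)}{A+\lambda_k},\tag{4.5}$$

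*where $C_q$ depends only on $q$. In particular,* (P) *holds with $\alpha=C_q/A$. Moreover,*

$$R_k(\Delta)\le\lambda_k+A+\sqrt\Delta+\mathfrak n_q+\delta_k,\qquad V_k(\Delta)\le(1+\delta_k)^2.$$

PROOF. The bound (4.5) is proved in the Appendix. The variance bound then follows from Lemma 3.2. For the risk, use

$$|\widehat\theta-\theta|\le\rho_k+|e_k|+|\zeta_k|+|\mu_k-\theta|$$

and $|\mu_k-\theta|\le\sigma_k\sqrt\Delta$. □

Fix $A$ and $\Delta$ and let $N_K/N_k\to\infty$. Then $R_k(\Delta)/\lambda_k\to1$ and $V_k(\Delta)\to1$. By Theorem 2.2, no estimate with finite maximal risk satisfying (2.2) improves either limit.

4.3. *Optimality of the kernel.* We first show that the stability bound (3.1) is essentially attained, whatever the kernel.

LEMMA 4.3. *Assume* (A) *and* (P). *For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon,u,\alpha$, such that for $k<K$,*

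$$R_k\ge(1-\epsilon)\sqrt{N_k}\,m\sum_{l>k}s_l-C_\epsilon.$$

*In particular, $R_k=\infty$ if $m=\infty$.*

PROOF. Work in units of $\sigma_k$ and take $f=0$ on $U_k$. Put $b_l=bu^{(l-k)/4}$. By Chebyshev's inequality, for a large $b=b(\epsilon,u,\alpha)$ the following event has probability at least $1-\epsilon$:

$$|e_k+\eta_{k+1}|\le b_{k+1},\qquad|\eta_l|\le b_l\quad(l\ge k+2),\qquad|\zeta_K|\le b.$$

Fix $x>0$. Set $\bar e_k=0$ and, for $l>k$,

$$\bar e_l=s_l\phi(x),\qquad\mu_l-\mu_{l-1}=xs_l-\bar e_{l-1}-b_l.$$

On the event, (3.2) and the monotonicity of $\phi$ give $d_l\le xs_l$ and $e_l\le\bar e_l$ for all $l>k$, by induction. Therefore

$$\widehat\theta=\mu_K+\zeta_K-e_K\ge\psi(x)\sum_{l>k}s_l-\sum_{l>k}b_l-b.$$

Let $\psi(x)$ tend to $m$. □

Given an SSA rule with $0<m<\infty$, its *clipped version* is (3.4) with the steps $ms_k$. We mark the corresponding quantities by a star. The next result shows that this replacement needs no new calibration.

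THEOREM 4.4. *If $f$ is constant, then $|e_k^\star|$ is stochastically smaller than $|e_k|$ for every $k$. Hence, if the original rule satisfies* (P), *so does the clipped version, and $V_k^\star\le(1+\alpha)^2$. If* (A) *also holds, then for every $\epsilon>0$,*

$$R_k^\star\le(1+\epsilon)R_k+C(\epsilon,u,\alpha,q).$$

PROOF. By (3.2), $|e_k|=s_k\phi(|e_{k-1}+\eta_k|/s_k)$, while $|e_k^\star|=(|e_{k-1}^\star+\eta_k|-ms_k)_+$. The centered normal variable $\eta_k$ is independent of both previous residuals, and $|y+\eta_k|$ is stochastically increasing in $|y|$. Also, $(y-ms_k)_+\le s_k\phi(y/s_k)$ for $y\ge0$. The first assertion follows by induction.

The variance bound follows from Lemma 3.2. For the risk, apply (3.3) to the clipped version and Lemma 4.3 to the original rule. □

Call a kernel *efficient for the ratio* $u$ if there are a level $\alpha$ and, for each $K$, a geometric family of ratio $u$ with critical values satisfying (P), such that

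$$\limsup_{K\to\infty}R_k/\lambda_k\le1\qquad\text{for every fixed }k.$$

The form of the critical values is not restricted.

THEOREM 4.5. *A kernel is efficient for every rational $u\in(0,1)$ if and only if $K_{\rm ag}(t)=\min(1,\sqrt{b/t})$ for some $b>0$.*

PROOF. Sufficiency follows from Theorem 4.2, since $b$ can be absorbed into the critical values.

Conversely, Lemma 4.3 gives $m<\infty$. Also $m>0$, since otherwise $\widehat\theta=\widetilde\theta_1$ and (P) fails for large $K$. After rescaling the argument of the kernel and the critical values, we may assume that $m=1$.

Fix $u$, put $v=\sqrt u$ and work in units of $\sigma_1$, so that $\sigma_l=v^{l-1}$. Write $\lambda=\lambda_1$ and $\rho_l=\sum_{i>l}s_i$. All limits below are for fixed $l$ as $K\to\infty$; note that $\lambda_l/\lambda\to1$.

Efficiency and Lemma 4.3 give $\limsup\rho_l/\lambda\le\sigma_l$. Theorem 2.2(i) and (3.3) give $\liminf\rho_l/\lambda\ge\sigma_l$. Thus

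$$\rho_l/\lambda\to\sigma_l,\qquad s_l/\lambda\to\sigma_{l-1}-\sigma_l.$$

Now take $f=\lambda-\sqrt\lambda$ on $U_1$ and $f=0$ elsewhere. By Lemma 2.1, $\widehat\theta\le B$ with probability tending to one. On this event,

$$\widetilde\theta_1-(\rho_1-\rho_l)\le\widehat\theta_l\le B+\rho_l.$$

Hence $\widehat\theta_l/\lambda\to\sigma_l$ in probability, whereas $\widetilde\theta_l/\lambda\to N_1/N_l=\sigma_l^2$. For $l\ge2$ it follows that, in probability,

$$-\frac{d_l}{s_l}\to\frac{\sigma_{l-1}-\sigma_l^2}{\sigma_{l-1}-\sigma_l}=1+v+\dots+v^{l-1}=:x_l(u),\qquad\psi\Big(-\frac{d_l}{s_l}\Big)=\frac{\widehat\theta_{l-1}-\widehat\theta_l}{s_l}\to1.$$

Since $\psi(y)/y$ is nonincreasing, we obtain $\psi(y)/y\ge1/x_l(u)$ for $0<y<x_l(u)$. The numbers $x_l(u)$, with $l\ge2$ and $u$ rational, are dense in $[1,\infty)$. Therefore $\psi(y)\ge\min(y,1)$ for all $y>0$. The reverse inequality holds because $K_{\rm ag}\le1$ and $m=1$. □

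REMARK 4.2. These comparisons concern the worst case. Next to a very large jump, a compactly supported kernel stops at once, whereas the clipped rule spends its whole remaining budget. For such a function the original rule can have the smaller bias.

4.4. *Rates over Hölder classes.* The three regimes also appear under ordinary smoothness conditions. Let $n=2^{K-1}$, $X_i=i/n$ and $U_k=\{1,\dots,2^{k-1}\}$, and let the target be $f(0)$. For $0<\beta\le1$ and $H>0$, let $\Sigma$ be the class of functions with $|f(t)-f(t')|\le H|t-t'|^\beta$. Put

$$v_n=n^{-2\beta/(2\beta+1)}(\log n)^{-1/(2\beta+1)}.$$

Then $v_n\log n$ is the usual adaptive rate for the mean squared error.

COROLLARY 4.6. *For large $n$, with all other parameters fixed, $\sup_{f\in\Sigma}\operatorname{Var}_f\widehat\theta$ is:*

(i) *at least $cv_n\log n$ for selection rules satisfying* (2.2) *and $R_k\le C(1+\lambda_k)$ for all $k$;*

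(ii) *at least $cv_n(\log n)^\nu$ for the rules of Theorem 4.1, with $u=1/2$;*

(iii) *at most $Cv_n$ for the rule* (3.4), (3.6) *with $A\ge2$.*

*The last rule does not depend on $\beta$ or $H$, and its mean squared error on $\Sigma$ is at most $Cv_n\log n$.*

PROOF. The functions used for Theorems 2.3 and 4.1 are constant on $U_k$ and bounded by $C\lambda_k\sigma_k$. Both proofs are unaffected if we use continuous piecewise linear functions with the same ring averages; only $\kappa$ changes in the first proof. The slopes can be kept below $C\lambda_k\sigma_kn/N_k$, so the Hölder constants are at most $C\lambda_k\sigma_k(n/N_k)^\beta$.

Take the first $k$ with $N_k\ge C'/v_n$. For large $C'$ these functions belong to $\Sigma$, and $\lambda_k^2\asymp\log n$. This proves (i) and (ii).

For (iii), take the last $k$ with $N_k\le c'/v_n$. For $j\le k$ we have $|\mu_j-f(0)|\le H(N_k/n)^\beta$, which is an arbitrarily small multiple of $\lambda_k\sigma_k$ if $c'$ is small. Lemma A.2 gives $\|e_k\|_2\le C\sigma_k$. Now apply Lemma 3.2 and the decomposition in the proof of Theorem 4.2. □

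REMARK 4.3. The variance in (iii) is of smaller order than the minimax risk for *known* smoothness. It lies on the bias–variance frontier $|\mathrm{Bias}|^{1/\beta}\operatorname{Var}\gtrsim1/n$ established in [8] for the white noise model, simultaneously for all $\beta\le1$.

**5. Application to exponential families and classification.** Let the $Y_i\sim P_{f_i}$ be independent, where $(P_\theta)$ is a regular one-parameter exponential family parametrized by its mean. Assume that all $f_i$ lie in a compact interval $\Theta$ inside the open set of possible means. Denote the Fisher information by $I$ and the Kullback–Leibler divergence by $\mathscr K$.

As in [1], let the weights $w_i^{(k)}\in[0,1]$ be nondecreasing in $k$, and put $N_k=\sum_iw_i^{(k)}$. The local likelihood estimate $\widetilde\theta_k$ is the weighted mean, projected onto $\Theta$. We assume (A) and $N_1\ge1$, and we read (2.1) with $U_k=\{i:w_i^{(k)}>0\}$ and $\theta\in\Theta$.

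Let $g$ be the variance stabilizing transformation, $g'=\sqrt I$. Apply (3.4) to the values $G_k=g(\widetilde\theta_k)$ with the radii

$$\rho_k=\frac{\ell_k}{\sqrt{N_k}}+\frac{2C_1\ell_k^2}{N_k},\qquad\ell_k=A+\lambda_k,$$

where $C_1$ is the constant in (A.2) below. Denote the results by $\widehat G_k$, and set $\widehat\theta_k=g^{-1}(\widehat G_k)$. This is again a convex combination of $\widehat\theta_{k-1}$ and $\widetilde\theta_k$.

THEOREM 5.1. *Under the assumptions of this section, fix $\alpha>0$ and $\Delta\ge0$. If $A$ is large enough, then for every $k$ and every $(f,\theta)$ satisfying* (2.1),

$$\big\|\{2N_k\mathscr K(\widetilde\theta_k,\widehat\theta_k)\}^{1/2}\big\|_q\le\alpha,$$

$$\big\|\{2N_k\mathscr K(\widehat\theta,\theta)\}^{1/2}\big\|_q\le\lambda_k+C(1+\lambda_k^2N_k^{-1/2}),$$

$$N_k\operatorname{Var}_f\widehat\theta\le C.$$

*The threshold for $A$ depends only on the family, $\Theta,q,u,\alpha,\Delta$, and $C$ depends on these and on $A$. Moreover, $\widehat\theta$ is nondecreasing in every $Y_i$.*

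The proof is in the Appendix. When $1\ll\lambda_k^2\ll N_k$, the leading constant in the risk is the one that is optimal in the Gaussian model. It depends neither on $u$ nor on the variation of the Fisher information, both of which enter the oracle bound of [1].

EXAMPLE 5.1 (*Binary response model*). Here $\Theta\subset(0,1)$ and $g(\theta)=2\arcsin\sqrt\theta$. The estimated class probability has variance of the same order as that of the oracle kernel or nearest neighbor estimate, at worst. The classifier $\mathbf 1(\widehat\theta\ge1/2)$ is monotone: changing a training label from $0$ to $1$ never changes a prediction from $1$ to $0$.

## APPENDIX: PROOFS OF THE PROPAGATION BOUNDS

Fix $k$. For $j\le k$, put $y=N_k/N_j$, so that $\lambda_j^2=\lambda_k^2+q\log y$. For real $y\geq1$ and $\kappa\ge1$, define

$$h_\kappa(y)=(1-\kappa y^{-1/2})\Big(A/2+\sqrt{\lambda_k^2+q\log y}\Big).$$

LEMMA A.1. *If $A\ge2$ and $1-\kappa y^{-1/2}\ge\omega>0$, then*

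$$h_\kappa(y)^2\ge q\log y-2\kappa q+\frac{\omega^2}5\big(\ell_k^2+\sqrt{\log y}\big).$$

PROOF. The square of the second factor is at least $q\log y+A^2/4+\lambda_k^2+\sqrt{\log y}$, and $A^2/4+\lambda_k^2\ge\ell_k^2/5$. Since $\log y\le\sqrt y$, we also have $(1-\kappa y^{-1/2})^2\log y\ge\log y-2\kappa$. □

PROOF OF (4.5). Work in units of $\sigma_k$. We may write $\zeta_j-\zeta_k=W(y-1)$ for a standard Brownian motion $W$. The coefficients of the linear form $\widetilde\theta_j-\widetilde\theta_k$ sum to zero and have squared norm $y-1$. Hence (2.1) gives $|\mu_j-\mu_k|\le\sqrt{\Delta(y-1)}$. Also, $\rho_j-\rho_k\ge(\sqrt y-1)\ell_j$. By (3.5),

$$|e_k|\le\sup_{y\ge1}\Big\{|W(y-1)|+\sqrt{\Delta(y-1)}-(\sqrt y-1)\Big(A+\sqrt{\lambda_k^2+q\log y}\Big)\Big\}.\tag{A.1}$$

For $y\le4$, put $t=y-1$. We have $\sqrt y-1\ge t/3$ and $\sqrt{\Delta t}\le\ell_kt/6+3\Delta/(2\ell_k)$. This part of the supremum is therefore at most

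$$\frac{3\Delta}{2\ell_k}+\sup_{t\ge0}\{|W(t)|-\ell_kt/6\}.$$

The last supremum exceeds $z$ with probability at most $2e^{-\ell_kz/3}$. Thus this part has $L_q$ norm at most $C(1+\Delta)/\ell_k$.

For $y\ge4$, we have $\sqrt{y-1}\le\sqrt3(\sqrt y-1)$, and $\sqrt{3\Delta}\le A/2$ by assumption. The expression in (A.1) is then at most $|W(y-1)|-\sqrt y\,h_1(y)$. Split this range at the points $y_i=4e^{\sqrt i}$, $i\ge0$. The function $\sqrt y\,h_1(y)$ is increasing, and $\mathbf P(\sup_{t\le T}|W(t)|>z)\le2e^{-z^2/(2T)}$. Hence

$$\mathbf E\sup_{y_i\le y\le y_{i+1}}\big(|W(y-1)|-\sqrt y\,h_1(y)\big)_+^q\le Cy_{i+1}^{q/2}\exp\Big\{-\frac{y_i}{2y_{i+1}}h_1(y_i)^2\Big\}.$$

Here $y_i/y_{i+1}\ge\max\{e^{-1},1-(i+1)^{-1/2}\}$, so that $(1-y_i/y_{i+1})\log y_i\le3$. By Lemma A.1 with $\omega=1/2$, the right side is at most $C\exp\{-c(\ell_k^2+i^{1/4})\}$. Summing over $i$ completes the proof. □

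LEMMA A.2. *Assume* (A) *and $A\ge2$. If $|\mu_j-\mu_k|\le\frac12(u^{-1/2}-1)\lambda_k\sigma_k$ for all $j\le k$, then the rule* (3.4), (3.6) *satisfies $\|e_k\|_q\le C(q,u)\sigma_k$.*

PROOF. Work in units of $\sigma_k$ and put $\kappa=(1+u^{-1/2})/2$. For $j<k$, we have $y\ge u^{j-k}$ and $1-\kappa y^{-1/2}\ge(1-\sqrt u)/2$. The $j$th term in (3.5) is at most $|W(y-1)|-\sqrt y\,h_\kappa(y)$. By Lemma A.1,

$$\mathbf E|e_k|^q\le C\sum_{j<k}y^{q/2}e^{-h_\kappa(y)^2/2}\le C\sum_{j<k}e^{-c\sqrt{k-j}}\le C.\qquad\square$$

PROOF OF THEOREM 5.1. Put $Z_j=\sqrt{N_j}\,|G_j-g(\theta)|$. We first show that there is $C_1$, depending only on the family and $\Theta$, such that

$$\mathbf P_f\big(Z_j>z+C_1\sqrt\Delta+C_1z^2N_j^{-1/2}\big)\le2e^{-z^2/2},\qquad z\ge0,\ j\le k.\tag{A.2}$$

Since $g(\Theta)$ is bounded, we may assume that $z^2\le N_j$ and $\Delta\le N_j$. By the Cauchy–Schwarz inequality, $\sum_iw_i^{(j)}|f_i-\theta|/N_j\le\sqrt{\Delta/N_j}$. The weighted mean therefore has bias at most $\sqrt{\Delta/N_j}$ and variance at most

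$$v=\{I(\theta)^{-1}+C\sqrt{\Delta/N_j}\}/N_j.$$

Exponential moments are bounded uniformly on $\Theta$. Bernstein's inequality (see [3]) bounds the centered weighted mean by $z\sqrt v+Cz^2/N_j$, outside an event of probability $2e^{-z^2/2}$. Projection onto $\Theta$ does not increase the distance to $\theta$. Now (A.2) follows from $|g(\theta')-g(\theta)|\le\sqrt{I(\theta)}\,|\theta'-\theta|+C|\theta'-\theta|^2$.

Taking $z=h+t$ in (A.2) and integrating over $t\ge0$ gives, for $h\ge0$,

$$\mathbf E\big(Z_j-C_1\sqrt\Delta-h-2C_1h^2N_j^{-1/2}\big)_+^q\le Ce^{-h^2/2}.\tag{A.3}$$

Put $A'=(1-\sqrt u)A/4$, and let $A\ge2$ be so large that $A'\ge C_1\sqrt\Delta$. For $j<k$ we have $\rho_k\le y^{-1/2}\rho_j$, and hence

$$\sqrt{N_j}(\rho_j-\rho_k)\ge2A'+h_1(y)+2C_1h_1(y)^2N_j^{-1/2}.$$

By (3.5) and the triangle inequality,

$$\sqrt{N_k}\,|G_k-\widehat G_k|\le(Z_k-A')_++\max_{j<k}\sqrt y\,\big(Z_j-A'-h_1(y)-2C_1h_1(y)^2N_j^{-1/2}\big)_+.$$

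By (A.2), the first term tends to zero in $L_q$ as $A\to\infty$, uniformly in $k$ and $f$. By (A.3) and Lemma A.1, the $q$th moment of the second is at most $Ce^{-cA^2}\sum_{j<k}e^{-c\sqrt{k-j}}$. On $\Theta$,

$$\{2\mathscr K(\theta',\theta'')\}^{1/2}\le t+Ct^2\le C't,\qquad t=|g(\theta')-g(\theta'')|.\tag{A.4}$$

This proves the first assertion. It also shows that $X=|\widehat G_k-g(\theta)|$ satisfies $\|X\|_q\le CN_k^{-1/2}$.

By Lemma 3.1, $|\widehat G_K-g(\theta)|\le\rho_k+X$. Since $X$ is bounded, (A.4) gives

$$\{2\mathscr K(\widehat\theta,\theta)\}^{1/2}\le\rho_k+C\rho_k^2+CX.$$

This implies the risk bound when $\ell_k^2\le N_k$. Otherwise the bound is immediate, because $\mathscr K$ is bounded on $\Theta^2$.

Finally, let $\mu_l=\sum_iw_i^{(l)}f_i/N_l$. For every $f$ we have $\|G_l-g(\mu_l)\|_2\le CN_l^{-1/2}$. The Lipschitz property of $\Phi_k$ and (A) yield

$$\big\|\widehat G_K-\Phi_k\big(g(\theta),g(\mu_{k+1}),\dots,g(\mu_K)\big)\big\|_2\le\|X\|_2+C\sum_{l>k}N_l^{-1/2}\le CN_k^{-1/2}.$$

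The subtracted term is deterministic and $g^{-1}$ is Lipschitz, so the variance bound follows. Monotonicity follows from Lemma 3.1. □
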